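\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\dto}{\rightsquigarrow}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\LR}{\mathrm{LR}_n}
\newcommand{\PLR}{\mathrm{PLR}_n}
\newcommand{\Hc}{\mathcal{H}_n}
\newcommand{\Lc}{\mathcal{L}_\xi}
\newcommand{\sco}{\mathsf{s}}

\begin{document}

\title[The range of asymptotic normality of the GEV MLE]{On the exact range of asymptotic normality of the maximum likelihood estimator for the Generalized Extreme-Value distribution}
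\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum likelihood estimator for the Generalized Extreme-Value (GEV) distribution is known to be asymptotically normal at every fixed shape $\gamma>-1/2$. In this paper, the shape $\gamma_n$ may vary with the sample size, and necessary and sufficient conditions are given. Joint asymptotic normality, standardized by the Fisher information, holds if and only if $(1+2\gamma_n)\log n\to\infty$ and $\Gamma(2\gamma_n+3)=o(n)$. Wilks' theorem holds if and only if $-1/2-o(1)\le\gamma_n\le\{1/2+o(1)\}\log n$. The standardized shape estimator is asymptotically standard normal if and only if $\sqrt n(1+\gamma_n)\to\infty$ and $\gamma_n=o(\sqrt n/\log n)$. As a side result, the shapes $-\xi$ and $\xi\log n$, for $1/2<\xi<1$, are shown to produce the same non-Gaussian limits.
\end{abstract}

\maketitle

\section{Introduction}

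A limit theorem at a fixed parameter does not tell over which part of the parameter space the resulting approximation can be trusted. The question is delicate for the Generalized Extreme-Value (GEV) family, whose support moves with the parameter. For $\theta=(\gamma,\mu,\sigma)\in\R\times\R\times(0,\infty)$, the distribution function and the density are
\begin{equation}\label{eq:gev}
 G_\theta(x)=\exp(-e^{-y}),\qquad p_\theta(x)=\sigma^{-1}\exp\{-(1+\gamma)y-e^{-y}\}
\end{equation}
on the support $\{x:\sigma+\gamma(x-\mu)>0\}$, where $y=y_\theta(x)$ solves $x=\mu+\sigma\int_0^ye^{\gamma s}\,ds$. If $\gamma\neq0$, the support has the finite endpoint $\omega=\mu-\sigma/\gamma$. For $\gamma>-1/2$, the Fisher information matrix $I_\theta$ is finite, positive definite and continuous in $\theta$ \citep{PW80,BS17}.

\citet{Smi85} studied maximum likelihood in a class of non-regular models that covers negative shapes, building on the work of \citet{Woo72,Woo74} for location families. \citet{Dom15} proved consistency for $\gamma>-1$. Our starting point is Proposition~3.3 in \citet{BS17}. For a random sample from $G_{\theta_0}$, with $\theta_0$ interior to a compact subset of $(-1/2,\infty)\times\R\times(0,\infty)$, it states that the maximizer $\hat\theta_n$ of the likelihood over that subset satisfies $\sqrt n(\hat\theta_n-\theta_0)\dto N_3(0,I_{\theta_0}^{-1})$. Since then, \citet{DF19} have treated block maxima under a second-order condition, and \citet{ZS22} have investigated uniqueness and global optimality. \citet{CPR25} have obtained asymptotic normality for block maxima of time series, letting the upper bound on the fitted shape grow like a power of the number of blocks. In all these papers the true shape is fixed.

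We allow the true parameter to depend on $n$, and we characterize the sequences along which the conclusion of \citet{BS17} holds. We do the same for Wilks' theorem and for inference on the shape alone. The three ranges are strictly nested. Roughly, they are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & lower boundary & upper boundary\\
\hline
joint asymptotic normality & $-\frac12+O(1/\log n)$ & $\frac12\log n/\log\log n$\\
Wilks' theorem & $-\frac12$ & $\frac12\log n$\\
inference on the shape & $-1+O(1/\sqrt n)$ & $\sqrt n/\log n$\\
\hline
\end{tabular}
\end{center}
In particular, likelihood ratio confidence regions are valid uniformly down to and including $\gamma=-1/2$, where the information is infinite, and profile likelihood intervals for the shape are valid uniformly across that value. The upper boundaries show that the family also becomes non-regular on the heavy-tailed side, which cannot be seen at a fixed parameter. To our knowledge, all three characterizations are new.

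The boundary $\frac12\log n$ is related to the transition from normal to stable limits for power sums with a growing exponent; see \citet{Sch01}, \citet{BBM05} and \citet{Jan10}. The score for the endpoint is essentially such a sum. Beyond the transition, however, the estimator is no longer linear in the score, and the whole likelihood process has to be controlled.

As in \citet{BS17}, the observations are independent and exactly GEV distributed. We do not treat the error made by approximating the law of a block maximum by a GEV distribution.

Section~\ref{sec:loc} contains a general result on location families, used to rule out chi-squared limits. The main results are stated in Section~\ref{sec:GEV}, and the non-Gaussian limits in Section~\ref{sec:ng}. The proofs occupy Appendices~\ref{app:loc} to~\ref{app:rest}.

\section{Likelihood ratio statistic for the endpoint of a support}\label{sec:loc}

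Let $f_n$ be a probability density that is positive and continuous on $(0,\infty)$ and zero elsewhere. For a random sample $Z_1,\dots,Z_n$ from $f_n$, put
\[
 \Lambda_0(t)=\sum_{i=1}^n\log\frac{f_n(Z_i+t)}{f_n(Z_i)},\qquad W_n=\sup_{t\in\R}\Lambda_0(t).
\]
Non-regular limits of $W_n$ are rarely explicit. The following bound tells them apart from chi-squared laws without identifying them.

\begin{proposition}\label{prop:loc}
Assume that there exist $\xi,C>0$ and a positive sequence $d_n$ such that
\begin{enumerate}[(a)]
\item $n\,\Prob(Z_1\le d_n)\to1$;
\item $\limsup_n\E[-\Lambda_0(jd_n)]\le Cj^{1/\xi}$ for every integer $j\ge1$.
\end{enumerate}
If $W_n\dto W$ with $W$ finite, then $\liminf_{x\to\infty}x^{-\xi}\,\E[e^W;W\le x]>0$.
\end{proposition}

Condition~(a) fixes the scale of the sample minimum, and (b) bounds the Kullback--Leibler divergence on that scale. If $2W$ has the $\chi^2_k$ distribution, then $\E[e^W;W\le x]$ is a multiple of $x^{k/2}$. A $\chi_1^2$ limit for $2W_n$ is therefore impossible if $\xi>1/2$. The proof is in Appendix~\ref{app:loc}.

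\section{Likelihood inference for the GEV family with varying shape}\label{sec:GEV}

The GEV likelihood is unbounded if the shape is unrestricted. With an upper bound on the shape as in \citet{CPR25}, fix $q\in(1/2,1)$ and put
\[
 \Theta_n=(-1,n^q]\times\R\times(0,\infty).
\]
Throughout, $X_1,\dots,X_n$ is a random sample from $G_{\theta_n}$, where $\theta_n=(\gamma_n,\mu_n,\sigma_n)$ is \emph{any} sequence with $-1<\gamma_n\le n^q/2$. Write $\Lambda(\theta')=\sum_{i=1}^n\log(p_{\theta'}/p_{\theta_n})(X_i)$. By a maximum likelihood estimator we mean any $\Theta_n$-valued $\hat\theta_n=(\hat\gamma_n,\hat\mu_n,\hat\sigma_n)$ such that
\[
 \Lambda(\hat\theta_n)\ge\sup_{\Theta_n}\Lambda-\op(1).
\]
The supremum is finite with probability tending to one (Lemma~\ref{lem:hell}). The likelihood ratio statistics for the full parameter and for the shape are
\[
 \LR=2\sup_{\Theta_n}\Lambda,\qquad \PLR=\LR-2\sup_{\mu',\sigma'}\Lambda(\gamma_n,\mu',\sigma').
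\]
Let $H$ be the Hellinger distance, $H^2(\theta',\theta)=\int(\sqrt{p_{\theta'}}-\sqrt{p_\theta})^2$.

\begin{proposition}[Consistency]\label{prop:cons}
We have $nH^2(\hat\theta_n,\theta_n)=\Op\{(1+|\gamma_n|)\log^3n\}$.
\end{proposition}

This is part of Lemma~\ref{lem:par}. The next three propositions are the main results.

\begin{proposition}[Asymptotic normality]\label{prop:an}
Let $\gamma_n>-1/2$ for all $n$. Then
\begin{equation}\label{eq:an}
 \sqrt n\,I_{\theta_n}^{1/2}(\hat\theta_n-\theta_n)\dto N_3(0,\mathrm{Id})
\end{equation}
if and only if
\begin{equation}\label{eq:cond}
 (1+2\gamma_n)\log n\to\infty\qquad\text{and}\qquad\Gamma(2\gamma_n+3)=o(n).
\end{equation}
In that case, the left side of \eqref{eq:an} equals $(nI_{\theta_n})^{-1/2}\nabla\Lambda(\theta_n)+\op(1)$.
\end{proposition}

Constant sequences satisfy \eqref{eq:cond}. For them, Lemma~\ref{lem:par} shows that a maximizer over a compact neighbourhood of the true parameter is a maximum likelihood estimator in our sense. The limit theorem of \citet{BS17} is thus a special case.

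For the likelihood ratio statistic, the relevant quantity is
\[
 \xi_n=\max(-\gamma_n,\ \gamma_n/\log n).
\]

\begin{proposition}[Wilks' theorem]\label{prop:wilks}
We have $\LR\dto\chi_3^2$ if and only if $\limsup_n\xi_n\le1/2$.
\end{proposition}

Put $v(\gamma)=(I_\theta^{-1})_{11}$ for $\gamma>-1/2$, and $v(\gamma)=6\gamma^2/\pi^2$ for $\gamma\le-1/2$.

\begin{proposition}[Inference on the shape]\label{prop:shape}
The following are equivalent:
\begin{enumerate}[(a)]
\item $\sqrt{n/v(\gamma_n)}\,(\hat\gamma_n-\gamma_n)\dto N(0,1)$;
\item $\PLR\dto\chi_1^2$;
\item $\sqrt n(1+\gamma_n)\to\infty$ and $\gamma_n=o(\sqrt n/\log n)$.
\end{enumerate}
\end{proposition}

\begin{remark}
Since $\theta_n$ is arbitrary, these results are uniform. The Kolmogorov distance between the law of $\LR$ and $\chi^2_3$ tends to zero uniformly over $\mu$, $\sigma$ and $-1/2\le\gamma\le\frac12\log n$. For any $M_n\to\infty$, the same is true for $\PLR$ and $\chi^2_1$ over $-1+M_n/\sqrt n\le\gamma\le\sqrt n/(M_n\log n)$.
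\end{remark}

\subsection*{The role of the endpoint}
For a known endpoint, a logarithmic transformation turns the GEV family into the Gumbel location-scale family, which is regular. Our proofs show that, outside compact subsets of $\{\gamma>-1/2\}$, the log-likelihood separates into a Gumbel part and an endpoint part, unless the shape is very large (Lemma~\ref{lem:sep}).

Each upper boundary has its own cause. At the first, the endpoint is estimated so precisely that the curvature of the map $\theta\mapsto\omega$ matters. At the second, the endpoint part is driven by the few smallest observations and ceases to be quadratic. At the third, the sample minimum alone biases the shape estimator (Lemma~\ref{lem:IV}). The pieces are assembled in Appendix~\ref{app:rest}.

\section{Limit distributions outside the Gaussian range}\label{sec:ng}

Let $E_1<E_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. For $1/2<\xi<1$ and $h>-E_1^\xi$, define
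\[
 \Lc(h)=\Bigl(\frac1\xi-1\Bigr)\lim_{r\to\infty}\Bigl\{\sum_{E_j\le r}\log(1+hE_j^{-\xi})-\frac{h\,r^{1-\xi}}{1-\xi}\Bigr\},
\]
and let $\Lc(h)=-\infty$ for other $h$. Put $d_n=n^{\gamma_n}$ if $\gamma_n<0$ and $d_n=(\log n)^{-\gamma_n}$ if $\gamma_n>0$. Let $\omega_n$ and $\hat\omega_n$ be the true and the fitted endpoint.

\begin{proposition}[Non-Gaussian limits]\label{prop:ng}
If $\xi_n\to\xi\in(1/2,1)$, then
\[
 \Bigl(\sqrt n\,\frac{\hat\gamma_n-\gamma_n}{\gamma_n},\ \frac{\gamma_n(\omega_n-\hat\omega_n)}{\sigma_nd_n},\ \LR\Bigr)
 \dto\Bigl(\frac{\sqrt6}{\pi}N',\ \arg\max\Lc,\ N'^2+N''^2+2\max\Lc\Bigr),
\]
where $N'$, $N''$ are standard normal and $N'$, $N''$, $\Lc$ are independent.
\end{proposition}

For a fixed negative shape, limits of this kind go back to \citet{Woo74} and \citet[Theorem~3]{Smi85}. The new point is that the lower endpoint at shape $\xi\log n$ behaves exactly like the upper endpoint at shape $-\xi$.

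\appendix

\section{Proof of Proposition~\ref{prop:loc}}\label{app:loc}

We use a change of measure, a device familiar from scan statistics \citep{SY00}. For $s>0$, the variable $e^{\Lambda_0(-s)}\le e^{W_n}$ is the density of the law of $(Z_i+s)_i$ with respect to that of $(Z_i)_i$. Replacing each $Z_i$ by $Z_i+s$ changes $W_n$ into $W_n-\Lambda_0(s)$. Hence
\begin{align*}
 \E[e^{W_n};W_n\le x]
 &\ge\sum_{j\ge1}\E\bigl[e^{\Lambda_0(-jd_n)};\ W_n\le x,\ jd_n<\min_iZ_i\le(j+1)d_n\bigr]\\
 &=\sum_{j\ge1}\Prob\bigl\{W_n-\Lambda_0(jd_n)\le x,\ \min_iZ_i\le d_n\bigr\}.
\end{align*}
By (a), $\Prob(\min_iZ_i\le d_n)\to1-e^{-1}>0.6$. For large $x$, we have $\limsup_n\Prob(W_n>x/2)\le0.1$. Since $\E[\Lambda_0(s)_+]\le\E e^{\Lambda_0(s)}\le1$, Markov's inequality and (b) give
\[
 \limsup_n\Prob\{-\Lambda_0(jd_n)>x/2\}\le2(Cj^{1/\xi}+1)/x.
\]
There is $c>0$ such that this is at most $0.1$ whenever $1\le j\le cx^\xi$. The function $w\mapsto e^w\ind(w\le x)$ is bounded and upper semicontinuous, so the portmanteau lemma yields $\E[e^W;W\le x]\ge0.4\lfloor cx^\xi\rfloor$ for large $x$. \qed

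\section{Coordinates for the GEV family}\label{app:coord}

The convergence \eqref{eq:an} is unaffected by linear reparameterizations, because they multiply its left side by an orthogonal matrix. By an affine change of the data we may therefore take $\mu_n=0$ and $\sigma_n=1$ in all statements. We write $\gamma=\gamma_n$, $\theta=\theta_n$ and $L=\log n$, and $\theta'=(\gamma',\mu',\sigma')$ is a generic parameter. Positive constants $c,C$ may change from line to line but depend on neither $n$ nor $\theta'$. Inequalities are meant for large $n$, and ``whp'' means with probability tending to one.

Each assertion and each condition in Sections~\ref{sec:GEV} and~\ref{sec:ng} holds if and only if every subsequence has a further subsequence along which it holds. We may thus assume that the numerical sequences below converge in $[-\infty,\infty]$, in particular $\xi_n\to\xi$, and that one of four cases occurs:
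\begin{enumerate}[I.]
\item $\gamma\to\gamma_\infty\in(-1/2,\infty)$;
\item $\gamma\to-\xi\in[-1,-1/2]$;
\item $\gamma\to\infty$ and $\gamma\le L^3$;
\item $\gamma>L^3$.
\end{enumerate}
Put
\[
 Y_i=y_\theta(X_i),\qquad U_i=e^{-Y_i},\qquad V_i=U_i^\gamma,\qquad Z_i=1/V_i=1+\gamma X_i,
\]
and drop the index for a generic copy. The variable $U$ is unit exponential, and $Y$ is Gumbel with log-density $g(y)=-y-e^{-y}\le-|y|$.

In Cases II--IV we have $|\gamma|\ge1/3$. For $\gamma'/\gamma>0$ we use the coordinates
\[
 a=\gamma/\gamma',\qquad b=\log(a\sigma')/\gamma',\qquad t=a\sigma'-1-\gamma\mu'=\gamma(\omega-\omega'),
\]
and write $\eta=(a-1,b)^T$. The true parameter is $(\eta,t)=(0,0)$. For small $\eta$, the constraint $\theta'\in\Theta_n$ reads $a-1>-(1+\gamma)$ in Case~II and is void in Cases III and IV. With $D_i=\gamma^{-1}\log(1+tV_i)$, we have $y_{\theta'}(X_i)=a(Y_i+D_i)-b$. Thus $\Lambda(\eta,t)=\sum_i\ell_i$, where, for $Z_i+t>0$,
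\begin{equation}\label{eq:li}
\begin{split}
 \ell_i&=\log a+g\{a(Y_i+D_i)-b\}-g(Y_i)-\gamma D_i,\\
 \partial_t\ell_i&=\frac{e^b(Z_i+t)^{-1/\gamma'}-1-\gamma'}{\gamma'(Z_i+t)}.
\end{split}
\end{equation}
The scores for $\eta$ and $t$ at the origin are
\[
 \sco(U)=\bigl(1+(1-U)\log U,\ 1-U\bigr)^T,\qquad \psi=\kappa(U)V,\quad\text{with }\kappa(u)=\frac{u-1-\gamma}{\gamma}.
\]
Both have mean zero. The covariance matrix $J$ of $\sco(U)$ is the Gumbel information, and $(J^{-1})_{11}=6/\pi^2$. Put $S_n=n^{-1/2}\sum_i\sco(U_i)$. The function $\Lambda(\cdot,0)$ is a Gumbel log-likelihood ratio with locally dominated second derivatives. Hence, uniformly on any shrinking ball around zero,
\begin{equation}\label{eq:gum}
 \nabla_\eta\Lambda(0,0)=\sqrt nS_n,\qquad\nabla_\eta^2\Lambda(\eta,0)=-n\{J+\op(1)\}.
\end{equation}

If $\gamma>-1/2$, then $\iota=\E\psi^2=(1+1/\gamma)^2\,\Gamma(1+2\gamma)$. As a function of $U$, the variable $\psi/\sqrt\iota$ has unit $L_2$ norm and tends to zero pointwise, hence weakly. Consequently, in Cases II--IV,
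\begin{equation}\label{eq:orth}
 \E[\sco(U)\psi]/\sqrt\iota\to0\qquad\text{and}\qquad v(\gamma)\sim6\gamma^2/\pi^2.
\end{equation}
The second relation also holds if $\gamma\le-1/2$, by definition.

\section{Rate of convergence in Hellinger distance}\label{app:rate}

Let $P$ be the law of $X_1$ and $\Prob_n$ the empirical measure. Let $\Omega_n$ be the event that $1/(nL)\le U_i\le2L$ for all $i$, that $|Y_i-Y_j|>2n^{-3}$ for all $i\ne j$, and that
\begin{equation}\label{eq:int}
 n|\Prob_n(A)-P(A)|\le C\{\sqrt{nLP(A)}+L\}\qquad\text{for all intervals }A.
\end{equation}
Then $\Prob(\Omega_n)\to1$. The first two properties follow from union bounds. For \eqref{eq:int}, apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are quantiles of order $j/n$, and sandwich. From now on we work on $\Omega_n$. Put
\[
 \Hc=\{\theta'\in\Theta_n:\Lambda(\theta')\ge-1\},\qquad\ell=\log(p_{\theta'}/p_\theta),\qquad\ell_i=\ell(X_i).
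\]
Since $\Lambda(\theta)=0$, we have $\hat\theta_n\in\Hc$ whp.

\begin{lemma}\label{lem:hell}
Let $\max(1,\gamma)\le K\le n^q$. Every $\theta'\in\Hc$ with $\gamma'\le K$ satisfies $nH^2(\theta',\theta)\le CKL^3$, and $-CKL^3\le\ell_i\le CKL$ for all $i$.
\end{lemma}

\begin{proof}
\emph{Upper bound on $\ell_i$.} We first show that
\begin{equation}\label{eq:tail}
 |z|\,p_{(\gamma',0,1)}(z)\le2|z|^{-1/(8K)},\qquad|z|\ge2.
\end{equation}
Write a point of the support as $z=\int_0^ye^{\gamma's}ds$, so that $|z|\le e^{2K|y|}$. The left side of \eqref{eq:tail} equals $e^{g(y)}|\int_0^ye^{-\gamma's}ds|$. Either $\gamma'y\ge0$, or $|z|<1/|\gamma'|$ and thus $|\gamma'|<1/2$. In both cases it is at most $|y|e^{-|y|/2}\le2e^{-|y|/4}$, which gives \eqref{eq:tail}.

Put $s=\log(1/\sigma')$. We have $\log p_{\theta'}\le s+(1+K)\log(1+K)$ and $\log p_\theta(X_i)\ge-CKL$, so $\ell_i\le s+CKL$. It suffices to exclude $s\ge C_0KL$ for a large constant $C_0$.

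Suppose that $s\ge C_0KL$. The intervals $\{x:|y_\theta(x)-Y_i|\le n^{-3}\}$ are disjoint, so $|X_i-\mu'|\ge n^{-3}e^{\gamma Y_i}/2$ for all but at most one $i$. For these $i$, the number $z_i=(X_i-\mu')/\sigma'$ satisfies $\log|z_i|\ge s-CKL$. As $p_\theta(X_i)\ge n^{-4}e^{-\gamma Y_i}$, inequality \eqref{eq:tail} gives
\[
 \ell_i\le\log\bigl(4n^7|z_i|^{-1/(8K)}\bigr)\le CL-s/(8K)\le-s/(16K).
\]
The remaining term is at most $2s$. Hence $\Lambda(\theta')\le2s-(n-1)s/(16K)<-1$, a contradiction. We conclude that $\ell_i\le M=CKL$.

\emph{Hellinger distance.} Following \citet{WS95}, we truncate the log-likelihood ratio from below. Put $f=\min\{\max(\ell,-2),M\}$, $r=e^{\ell/2}-1$ and $H=H(\theta',\theta)$. Then $f\le2r$ and $|f|\le4|r|$, whence $Pf\le-H^2$ and $Pf^2\le16H^2$.

The function $(x,\theta')\mapsto p_{\theta'}(x)$ is definable in the real exponential field, which is o-minimal \citep{Wil96}. In an o-minimal structure, the members of a definable family of subsets of $\R$ have a uniformly bounded number of connected components \citep[Chapter~3]{vdD98}. So \eqref{eq:int} holds, with another constant, for all sets $\{f>x\}$ and $\{f<-x\}$. Integrating over $x$,
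\[
 n|(\Prob_n-P)f|\le C\int_0^M\bigl\{\sqrt{nL}\min(1,4H/x)+L\bigr\}\,dx\le C(\sqrt nHL^{3/2}+KL^2),
\]
where we split the integral at $1/n$. Therefore, for every $i$,
\[
 -1\le\Lambda(\theta')\le n\Prob_nf+\min(\ell_i+2,0)\le-nH^2/2+CKL^3+\min(\ell_i+2,0).
\]
Both remaining bounds follow.
\end{proof}

\begin{lemma}\label{lem:par}
Put $\eps_n^2=(1+|\gamma|)L^3/n$. Every $\theta'\in\Hc$ satisfies $H(\theta',\theta)\le C\eps_n$ and $\min_i\ell_i\ge-Cn\eps_n^2$. In Case~I, it satisfies $\norm{\theta'-\theta}\le C\eps_n$. In Cases II--IV, it satisfies
\[
 \gamma'/\gamma>0,\qquad\norm\eta\le C\eps_n,\qquad\Prob(Z\le2|t|)\le C\eps_n^2.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:hell} with $K=n^q$ shows that $H=H(\theta',\theta)\to0$ uniformly on $\Hc$. We recover the parameters from three quantiles, as in \citet{Pic75}. For $j=-1,0,1$, define $x_j$ by $y_{\theta'}(x_j)=j$. Since $\sup|G_{\theta'}-G_\theta|\le H$, we have $y_j=y_\theta(x_j)=j+O(H)$. For $j=-1,0$, an affine substitution gives
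\[
 \sigma'\int_j^{j+1}e^{\gamma's}ds=x_{j+1}-x_j=\int_{y_j}^{y_{j+1}}e^{\gamma s}ds=e^{O\{(1+|\gamma|)H\}}\int_j^{j+1}e^{\gamma s}ds.
\]
Take the ratio of these two relations, and then use that $\gamma\mapsto\log\int_0^1e^{\gamma s}ds$ is $1$-Lipschitz. This yields
\[
 |\gamma'-\gamma|+|\log\sigma'|\le C(1+|\gamma|)H.
\]
So Lemma~\ref{lem:hell} applies with $K=\min(n^q,2+2|\gamma|)$, proving the first two claims. The bound in Case~I follows because $\mu'=x_0$. The claims on $\gamma'/\gamma$ and $\eta$ follow from the last display.

The laws with coordinates $(\eta,t)$ and $(0,t)$ are images of two Gumbel laws under a common map, so their distance is at most $C\norm\eta$. Hence the Hellinger distance between the laws of $Z-t$ and $Z$ is at most $C\eps_n$. By shift invariance and the triangle inequality, the same holds for $Z+2|t|$ and $Z$. The square of this last distance is at least $\Prob(Z\le2|t|)$.
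\end{proof}

\section{Regular shapes and very large shapes}\label{app:IandIV}

\begin{lemma}\label{lem:I}
In Case~I, \eqref{eq:an} holds with the stated expansion, $\LR\dto\chi^2_3$ and $\PLR\dto\chi_1^2$.
\end{lemma}

\begin{proof}
Implicit differentiation gives $\nabla_{\theta'}y_{\theta'}(x)=F\{\theta',y_{\theta'}(x)\}$, where
\[
 F(\theta',y)=-\Bigl(\int_0^y(y-s)e^{-\gamma's}ds,\ \frac{e^{-\gamma'y}}{\sigma'},\ \frac1{\sigma'}\int_0^ye^{-\gamma's}ds\Bigr)^T.
\]
Choose $\beta$ with $\max(0,-\gamma_\infty)<\beta<1/2$. For $\theta'$ near $\theta_\infty=(\gamma_\infty,0,1)$, the function $F$ and its first partial derivatives are bounded by $\bar F(y)=C(e^{\beta y}+e^{-Cy})$. By \eqref{eq:gev}, the score and the Hessian of $\log p_{\theta'}$ are continuous functions of $(\theta',y)$. The squared score and the Hessian are bounded by $\Phi(y)=C(1+e^{-y})^2\bar F(y)^2$, and $\E\sup_{|s|\le1}\Phi(Y+s)<\infty$. The first two $\theta'$-derivatives of $G_{\theta'}(x)$ are bounded by $Ce^{g(y)}\Phi(y)$, which vanishes as $|y|\to\infty$. Thus $\int\nabla p_{\theta'}=0$ and $\int\nabla^2p_{\theta'}=0$, so that the score is centred and the information identity holds.

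Move $\theta'$ at unit speed along a segment of length $\delta_n=L^2/\sqrt n$ starting at $\theta$. On $\Omega_n$, the speed of $y_{\theta'}(X_i)$ is at most $n^\beta L^C$ as long as $|y_{\theta'}(X_i)-Y_i|\le1$, and $X_i$ cannot leave the support during that time. Hence
\[
 \max_i\sup_{\norm{\theta'-\theta}\le\delta_n}|y_{\theta'}(X_i)-Y_i|\le\delta_nn^\beta L^C\to0.
\]
Dominated convergence and the law of large numbers now give $n^{-1}\nabla^2\Lambda(\theta')=-I_{\theta_\infty}+\op(1)$ uniformly on this ball, which contains $\Hc$. Moreover $n^{-1/2}\nabla\Lambda(\theta)\dto N_3(0,I_{\theta_\infty})$, since the score converges in $L_2$ as a function of $Y$. All claims follow by maximizing the second-order Taylor expansion of $\Lambda$.
\end{proof}

\begin{lemma}\label{lem:IV}
In Case~IV, let $k_n=\gamma\log(1+\gamma)/\sqrt n\to k$ and $\Delta_n=\pi\sqrt{n/6}\,(\hat\gamma_n/\gamma-1)$. If $k<\infty$, then $\Delta_n\dto N(\sqrt6k/\pi,1)$ and $\PLR=\Delta_n^2+\op(1)$. If $k=\infty$, then $\Delta_n$ and $\PLR$ tend to infinity in probability.
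\end{lemma}

\begin{proof}
By Lemma~\ref{lem:par}, we may restrict attention to the ball $\norm\eta\le n^{(q-1)/3}$. For $t\ge0$ we have $e^b(Z_i+t)^{-1/\gamma'}\le e^bU_i^a\le3L<\gamma'$. By \eqref{eq:li}, $\Lambda(\eta,t)$ is then decreasing in $t\ge0$.

Let $*$ be the index of the largest $U_i$. The top spacing of an exponential sample is unit exponential, so whp $U_*-U_i\ge L^{-1/2}$ for all $i\ne*$. For such $i$ and $-Z_*<t\le0$,
\[
 \gamma|D_i|\le2V_i/V_*\le2\exp(-L^{3/2}/2).
\]
Thus $\sum_{i\neq*}\ell_i$ differs from its value at $t=0$ by $o(1)$, uniformly. In terms of $z=a(Y_*+D_*)-b$, which ranges over $(-\infty,aY_*-b]$, the remaining term is
\[
 \ell_*=\log a+g(z)-\gamma'(z+b)+\gamma Y_*-g(Y_*).
\]
It is maximal at $e^{-z}=1+\gamma'$, a point within the range. Since $g(aY_*-b)=g(Y_*)+o(1)$, we obtain, uniformly on the ball,
\begin{gather*}
 \sup_t\Lambda(\eta,t)=\Lambda(\eta,0)+\Psi(\eta)+\gamma Y_*-g(Y_*)+\op(1),\\
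 \Psi(\eta)=(1+\gamma/a)\{\log(1+\gamma/a)-1\}-\gamma b/a.
\end{gather*}
Here $\nabla\Psi(0)=-\sqrt nk_n(1,o(1))^T$ and $\nabla^2\Psi=O(\gamma L)=o(n)$. By \eqref{eq:gum}, the function $\Lambda(\cdot,0)+\Psi$ has Hessian $-n\{J+\op(1)\}$, and its gradient at zero is $\Op(n^qL)$. So it has an interior maximizer, and
\[
 \sqrt n\,\hat\eta=\{J^{-1}+\op(1)\}\{S_n-k_n(1,o(1))^T\}+\op(1).
\]
Expanding around that maximizer gives $\PLR=\{\pi^2/6+\op(1)\}\,n(\hat a-1)^2+\op(1)$. The claims follow, as $\hat\gamma_n/\gamma=1/\hat a$.
\end{proof}

\section{The likelihood of the endpoint}\label{app:end}

This appendix concerns Cases II and III. The process $\Lambda_0(t)=\Lambda(0,t)$ and its supremum $W_n$ are those of Section~\ref{sec:loc}. With $\phi(x)=e^{-x}-1+x$ and $w=\log(1+tV)$, we have $\Lambda_0(t)=\sum_i\lambda_t(U_i)$, where
\begin{equation}\label{eq:lam}
 \lambda_t(U)=\kappa(U)w-U\phi(w/\gamma).
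\end{equation}
In terms of $u=(Z+t)^{-1/\gamma}$,
\begin{equation}\label{eq:der}
 \partial_t\lambda_t=\kappa(u)u^\gamma,\qquad-\partial_t^2\lambda_t=(1+1/\gamma)(u/\gamma-1)u^{2\gamma}.
\end{equation}
If $|t|V\le1/2$, then $u^\gamma/V\in[2/3,2]$ and $u/U\in[1/8,8]$, so that
\begin{equation}\label{eq:derb}
 |\partial_t^j\lambda_t|\le C\{1+|\kappa(U)|\}V^j,\qquad j=1,2.
\end{equation}

Put $\rho=L^4/\sqrt n$ and define $\tau$ by $\Prob(Z\le2\tau)=\rho^2$. In Case~II, $2\tau\sim\rho^{2|\gamma|}=n^{-\xi+o(1)}$. In Case~III, $2\tau=L_1^{-\gamma}$ with $L_1=L-8\log L$. Call an index $i$ \emph{near} if $Z_i\le2\tau$, and \emph{far} otherwise. There are at most $2L^8$ near indices whp. Define further
\begin{align*}
 \zeta&=nU,&\underline z&=n^{-3},&t^+&=t+n^{-3}&&\text{in Case II},\\
 \zeta&=ne^{-U},&\underline z&=L^{-16\gamma},&t^+&=t&&\text{in Case III},
\end{align*}
as well as
\[
 T_n=\{t:|t|\le\tau,\ \min_iZ_i+t\ge\underline z\},\qquad m_n=\E[(1+U^2)V;Z>2\tau].
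\]
On $\Omega_n$ we have $\min_iZ_i\ge2\underline z$, so $T_n$ is an interval containing zero. Also, $m_n\le\Gamma(1+\gamma)+\Gamma(3+\gamma)$.

The points $\zeta_i$ have intensity $e_n(s)=e^{-s/n}$ in Case~II and $e_n(s)=\ind(s<n)$ in Case~III. With $d_n$ as in Section~\ref{sec:ng}, the inequality $\log x\le x-1$ gives
\begin{equation}\label{eq:z1}
 \{\zeta\le1\}=\{Z\le d_n\},\qquad d_nV\le\zeta^{-\xi_n}.
\end{equation}
If $0<\xi<\infty$, then, as functions of $s=\zeta$,
\begin{equation}\label{eq:z2}
 d_nV\to s^{-\xi},\qquad\kappa(U)\to1/\xi-1,\qquad\{1+\kappa(U)^2\}e_n(s)\le C\{1+\log^2(s\wedge1)\},
\end{equation}
with locally uniform convergence on $(0,\infty)$.

\begin{lemma}[Concavity]\label{lem:conc}
If $\xi<1$, then $\nu_n=\inf_{T_n}(-\Lambda_0'')/(nm_n^2)\to\infty$ in probability.
\end{lemma}

\begin{proof}
In Case~II, $m_n$ is bounded. For fixed $\eps>0$, \eqref{eq:der} gives $-\Lambda_0''\ge(1/|\gamma|-1)\sum_i(Z_i+\eps)^{-2}$ on $T_n$. Divided by $n$, this converges in probability to $(1/\xi-1)\E(U^\xi+\eps)^{-2}$. The limit diverges as $\eps\downarrow0$, since $\xi\ge1/2$.

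In Case~III, the $i$th term of $-\Lambda_0''(t)$ is negative only if $u_i=(Z_i+t)^{-1/\gamma}<\gamma$. Such an index is far, because near indices have $u_i\ge(2/3)^{1/\gamma}L_1>\gamma$. Its term is at least $-2u_i^{2\gamma}\ge-4\gamma^\gamma V_i$. By Markov's inequality and Stirling's formula, the negative terms add up to $\Op(n\gamma^{2\gamma}e^{-\gamma+o(\gamma)})$, uniformly on $T_n$.

Choose $r\in(1,2)$ with $r\xi<1$. Then $ne^{-r\gamma}\to\infty$, so whp at least $ne^{-r\gamma}/4$ indices satisfy $r\gamma\le U_i\le r\gamma+1$. They are far, and each contributes at least $c(r\gamma)^{2\gamma}$. Their total is at least $cn\gamma^{2\gamma}e^{(2\log r-r)\gamma}$. As $2\log r-r>-1$, this dominates both the negative terms and $nm_n^2\le n\gamma^{2\gamma}e^{-2\gamma+o(\gamma)}$.
\end{proof}

\begin{lemma}[Gaussian range]\label{lem:gauss}
Let $\xi\le1/2$. Put $B_n^2=n\E[V^2;\zeta\ge1]$ and $N_n=\sum_i\psi_i/B_n$. Then $(S_n,N_n)\dto N_3\{0,\operatorname{diag}(J,1)\}$ and $\sqrt nm_n=o(B_n)$. If $t_n\in T_n$ maximizes $\Lambda_0$ over $T_n$ up to $\op(1)$, then
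\[
 B_nt_n=N_n+\op(1),\qquad\Lambda_0(t_n)=N_n^2/2+\op(1).
\]
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{eq:three}
\begin{gathered}
 d_nB_n\to\infty,\qquad n\E[V+|\psi|;\zeta<1]=o(B_n),\\
 n\E[(\psi-V)^2;\zeta\ge1]=o(B_n^2).
\end{gathered}
\end{equation}
If $\xi>0$, Fatou's lemma gives $\liminf(d_nB_n)^2\ge\int_1^\infty s^{-2\xi}ds=\infty$, and $n\E[V+|\psi|;\zeta<1]=O(1/d_n)$ by \eqref{eq:z1} and \eqref{eq:z2}. If $\xi=0$, the latter quantity is $O(L/d_n)$, while the range $L/2\le U\le L/2+1$ gives $(d_nB_n)^2\ge n4^{-\gamma}e^{-L/2-1}=n^{1/2-o(1)}$. This proves the first line of \eqref{eq:three}.

For the second line, note that $\psi-V=(U-1-2\gamma)V/\gamma$. In Case~II, $1+2\gamma\to0$, the moment $\E[U^2V^2]$ is bounded, and $B_n^2/n\to\infty$ by Fatou's lemma. In Case~III, integration by parts gives
\[
 n\int_0^L(u-1-2\gamma)^2u^{2\gamma}e^{-u}du=(1+2\gamma)B_n^2+(2\gamma-L)L/d_n^2,
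\]
which is $o(\gamma^2B_n^2)$ because $(2\gamma-L)L\le\gamma^2$.

The variable $\bar V=\sqrt nV\ind(\zeta\ge1)/B_n$ has unit $L_2$ norm and is bounded by $\sqrt n/(d_nB_n)=o(\sqrt n)$. It tends to zero pointwise in $U$; in Case~III, use that $B_n^2/n\ge M^{2\gamma}e^{-M-1}$ for each fixed $M$. So $\E\bar V\to0$ and $\E[\bar V\sco(U)]\to0$. By \eqref{eq:three} and $\E\psi=0$,
\[
 N_n=n^{-1/2}\sum_i(\bar V_i-\E\bar V)+\op(1).
\]
The joint limit now follows from Lindeberg's theorem.

Chebyshev's inequality gives $n^{-1}\sum_i\bar V_i^2=1+\op(1)$. Together with \eqref{eq:three} and the Cauchy--Schwarz inequality, this yields
\[
 \max_iV_i=\op(B_n),\qquad\sum_iV_i^2=B_n^2\{1+\op(1)\},\qquad\sum_i|\kappa(U_i)-1|V_i^2=\op(B_n^2).
\]
Fix $M$. Whp, $[-M/B_n,M/B_n]\subset T_n$. Uniformly over this interval and over $i$, both $u_i/U_i$ and $u_i^\gamma/V_i$ equal $1+\op(1)$. As $U/\gamma-1=\kappa(U)+1/\gamma$ and $(1+1/\gamma)^2\to1$, formula \eqref{eq:der} shows that $-\Lambda_0''=B_n^2\{1+\op(1)\}$ there. Hence
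\[
 \Lambda_0(h/B_n)=hN_n-h^2/2+\op(1),\qquad\text{uniformly in }|h|\le M.
\]
The remaining claims follow from Lemma~\ref{lem:conc}.
\end{proof}

Put $Q_n(h)=h^TS_n-h^TJh/2$ for $h\in\R^2$. Let $c_n=\sqrt n(1+\gamma)$ in Case~II and $c_n=\infty$ in Case~III.

\begin{lemma}[Separation]\label{lem:sep}
For every value of $\xi$,
\begin{align*}
 \sup_{\Theta_n}\Lambda&=\sup_{h_1>-c_n}Q_n(h)+W_n+\op(1),\\
 \sup_{\gamma'=\gamma}\Lambda&=\sup_{h_1=0}Q_n(h)+W_n+\op(1).
\end{align*}
Moreover, $\hat t^+\in T_n$ whp and $\Lambda_0(\hat t^+)=W_n-\op(1)$. If $c_n\to\infty$, then $\sqrt n\,\hat\eta=J^{-1}S_n+\op(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: every $(\eta,t)\in\Hc$ satisfies $\norm\eta\le\rho$, $t^+\in T_n$ and $\Lambda(\eta,t^+)\ge\Lambda(\eta,t)-1/n$.}
Lemma~\ref{lem:par} gives $\norm\eta\le\rho$ and $|t^+|\le\tau$. In Case~II, clearly $Z_i+t^+\ge\underline z$. Since $-1<\gamma'\le-1/3$, \eqref{eq:li} shows that
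\[
 \partial_t\ell_i\ge-C(Z_i+t)^{1/|\gamma'|-1}\ge-CL^2,
\]
so that the shift costs at most $CL^2n^{-2}$. In Case~III, suppose that $Z_i+t=e^{-\gamma s}$ with $s>16\log L$. Then \eqref{eq:li} gives $\ell_i\le CL^4+CL^3s-e^{s/2}<-L^7$, contradicting Lemma~\ref{lem:par}.

\emph{Step 2: the interaction term.} By \eqref{eq:li},
\[
 R(\eta,t)=\Lambda(\eta,t)-\Lambda(\eta,0)-\Lambda_0(t)=\sum_i\int_{Y_i}^{Y_i+D_i}\{ag'(ay-b)-g'(y)\}\,dy.
\]
Let $\norm\eta\le\rho$ and $t\in T_n$. For $|y|\le10L$, the integrand is bounded by $C\norm\eta(1+e^{-2y})$. For a near index, both limits of integration lie in $[-16\log L,9L]$. So the near indices contribute at most $\rho L^C\to0$ whp. For a far index, $|D_i|\le6|t|V_i\le3$. Markov's inequality yields, uniformly in such $(\eta,t)$,
\begin{equation}\label{eq:R}
 |R(\eta,t)|\le\op(1)+\Op(1)\,nm_n\norm\eta|t|.
\end{equation}

\emph{Step 3: there are $x_n\to\infty$ and $T_n^*\subset T_n$ such that the set $\{\sqrt n\norm\eta\le x_n\}\times T_n^*$ whp contains all points $(\eta,t^+)$ of Step~1, and $R=\op(1)$ uniformly on it.}

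Suppose $\xi>1/2$. In Case~II, take $\beta\in(1/(2\xi),1)$. On $\{Z>2\tau\}$ we have $\tau V\le(\tau V)^\beta$, so $\tau m_n\le C\tau^\beta$. In Case~III, take $1/2<\beta<\min(\xi,1)$. On $\{Z>2\tau\}$ we have $2\tau V=(U/L_1)^\gamma\le e^{\beta(U-L_1)}$, so $\tau m_n\le Ce^{-\beta L_1}$. In both cases $nm_n\rho\tau\to0$, and we may take $x_n=L^4$ and $T_n^*=T_n$.

Suppose $\xi\le1/2$. Let $t^*$ maximize $\Lambda_0$ on $T_n$. By Lemma~\ref{lem:gauss}, $\Lambda_0(t^*)=\Op(1)$ and $\sqrt nm_nt^*=\op(1)$. For a point from Step~1, put $x=\sqrt n\norm\eta$ and $y=\sqrt nm_n|t^+-t^*|$. Then \eqref{eq:gum}, Lemma~\ref{lem:conc} and \eqref{eq:R} give
\[
 -2\le\Lambda(\eta,t^+)\le\Op(1)(1+x+xy)-cx^2-\nu_ny^2/2.
\]
Since $\nu_n\to\infty$ in probability, it follows that $x=\Op(1)$ and $y=\op(1)$, uniformly. So we may take $T_n^*=\{t\in T_n:\sqrt nm_n|t|\le x_n^{-2}\}$, with $x_n\le L^4$ tending to infinity slowly enough.

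\emph{Step 4.} Up to $1/n$, the suprema of $\Lambda$ over $\Theta_n$, over $\{a=1\}$ and over $\{\eta=0\}$ may be computed within the product set of Step~3. There, $\Lambda(\eta,t)=\Lambda(\eta,0)+\Lambda_0(t)+\op(1)$, and the constraints involve $\eta$ only. The two summands can thus be maximized separately, and $(\hat\eta,\hat t^+)$ maximizes each of them up to $\op(1)$. Now apply \eqref{eq:gum}.
\end{proof}

\begin{lemma}[Independence]\label{lem:ind}
Let $1/2<\xi\le1$. There exist a vector $S_n^*$ and a process $\Lambda_0^*$, independent of each other, such that $S_n=S_n^*+\op(1)$ and $\Lambda_0=\Lambda_0^*+\op(1)$ uniformly on $[-\tau,\tau]$.
\end{lemma}

\begin{proof}
Let $A=(0,1/L)$ in Case~II and $A=(\sqrt L,\infty)$ in Case~III, so that $\Prob(U\in A)\to0$. For $U\notin A$, the product $\tau V$ is at most $\tau L$ or $(\sqrt L/L_1)^\gamma$, respectively. Both bounds are $o(n^{-1/2})$. Let $\bar\Lambda(t)$ be $\sum_i\lambda_t(U_i)\ind(U_i\notin A)$ minus its mean. By \eqref{eq:derb},
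\[
 \E\sup_{|t|\le\tau}|\bar\Lambda(t)|\le\int_{-\tau}^\tau\{\operatorname{Var}\bar\Lambda'(t)\}^{1/2}dt\to0.
\]
The process $\Lambda_0^*=\Lambda_0-\bar\Lambda$ depends only on the variables $U_i\ind(U_i\in A)$.

Let $U_i^*=U_i$ if $U_i\notin A$. Otherwise, let $U_i^*$ be an independent draw from the law of $U$ given $U\notin A$. Then $(U_i^*)_i$ is independent of $\Lambda_0^*$, and $\E\norm{\sco(U^*)-\sco(U)}^2\to0$. Take $S_n^*=n^{-1/2}\sum_i\{\sco(U_i^*)-\E\sco(U^*)\}$.
\end{proof}

\begin{lemma}\label{lem:kl}
If $1/2<\xi\le1$, conditions (a) and (b) of Proposition~\ref{prop:loc} hold.
\end{lemma}

\begin{proof}
Condition (a) follows from \eqref{eq:z1}. Let $t=jd_n$ and view $w$ in \eqref{eq:lam} as a function of $U$. Integration by parts gives $\E[(U-1)w]=\E[Uw'(U)]=\gamma\,\E[1-e^{-w}]$. Hence
\[
 \E[-\Lambda_0(t)]=n\E[\phi(w)]+n\E[U\phi(w/\gamma)].
\]
The function $\varphi(x)=\phi\{\log(1+x)\}$ is increasing on $(0,\infty)$ and bounded by $\min\{x^2,\log(1+x)\}$. By \eqref{eq:z1}, \eqref{eq:z2} and dominated convergence,
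\[
 n\E[\phi(w)]\to\int_0^\infty\varphi(js^{-\xi})\,ds=j^{1/\xi}\int_0^\infty\varphi(s^{-\xi})\,ds<\infty.
\]
In Case~III, convexity gives $U\phi(w/\gamma)\le(U/\gamma)\phi(w)$. By the same argument, $n\E[(U/\gamma)\phi(w)]$ tends to $1/\xi$ times the above limit. In Case~II, fix $p\in(1/\xi,2)$. Then $\phi(w/\gamma)\le\phi(-pw)\le C(tV)^p$, so that
\[
 n\E[U\phi(w/\gamma)]\le Cj^pn^{1+p\gamma}\,\Gamma(2+p\gamma)\to0.\qedhere
\]
\end{proof}

\section{Proofs of Propositions~\ref{prop:an} to~\ref{prop:shape} and~\ref{prop:ng}}\label{app:rest}

In Case~I, the conditions of Propositions~\ref{prop:an} to~\ref{prop:shape} are satisfied, and Lemma~\ref{lem:I} gives their conclusions. It remains to consider Cases II--IV.

\begin{proof}[Proof of Proposition~\ref{prop:an}]
Let $(\tilde a,\tilde b,\tilde t)$ be the image of $\hat\theta_n-\theta$ under the differential at $\theta$ of the map $\theta'\mapsto(a,b,t)$. A direct calculation gives
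\begin{equation}\label{eq:lin}
 \tilde a=1-\frac1{\hat a},\qquad\tilde b=\frac{e^{\gamma\hat b/\hat a}-1}{\gamma\hat a},\qquad\tilde t=\hat t-\gamma(\hat a-1)\tilde b.
\end{equation}
In these linear coordinates the score is $(\sco(U),\psi)$. By \eqref{eq:orth}, the convergence \eqref{eq:an} is equivalent to
\begin{equation}\label{eq:an2}
 \sqrt n\,(\tilde a,\tilde b,\sqrt\iota\,\tilde t)\dto N_3\{0,\operatorname{diag}(J^{-1},1)\}.
\end{equation}
The asserted expansion means that the left side of \eqref{eq:an2} equals $(J^{-1}S_n,\sum_i\psi_i/\sqrt{n\iota})+\op(1)$. If $\xi\le1/2$, then $\gamma=O(L)$, and Lemmas~\ref{lem:gauss} and~\ref{lem:sep} give
\begin{equation}\label{eq:exp}
 \sqrt n(\tilde a,\tilde b)^T=J^{-1}S_n+\op(1),\qquad B_n\hat t^+=N_n+\op(1).
\end{equation}

In Case~II we have $\xi=1/2$, and the second condition in \eqref{eq:cond} holds. As $B_n^2\le CnL$, \eqref{eq:lin} and \eqref{eq:exp} yield $B_n\tilde t=N_n+\op(1)$. Furthermore,
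\[
 \frac{B_n^2}{n\iota}=\frac{\int_{1/n}^\infty u^{2\gamma}e^{-u}du}{(1+1/\gamma)^2\,\Gamma(1+2\gamma)}=1-n^{-(1+2\gamma)}+o(1).
\]
So \eqref{eq:an2} holds if and only if $(1+2\gamma)L\to\infty$, and then the expansion holds too.

In Cases III and IV, the first condition in \eqref{eq:cond} holds. Let $\delta$ be the limit of $\gamma^2\iota/n\sim\Gamma(2\gamma+3)/(4n)$, and let $(A_1,A_2)\sim N_2(0,J^{-1})$. If $\xi=0$, Markov's inequality for the Gamma distribution shows that $B_n^2\sim n\iota$.

Suppose $\delta<\infty$. Then $\xi=0$, and \eqref{eq:lin} and \eqref{eq:exp} give
\[
 \sqrt{n\iota}\,\tilde t=N_n-\sqrt\delta\,n\tilde a\tilde b+\op(1)\dto N-\sqrt\delta A_1A_2,
\]
with $N$ standard normal and independent of $(A_1,A_2)$. If $\delta=0$, we obtain \eqref{eq:an2} and the expansion. If $\delta>0$, the limit has variance larger than one, and \eqref{eq:an2} fails.

Suppose $\delta=\infty$. We claim that $n\hat t/\gamma=\op(1)$. For $\xi=0$, this follows from \eqref{eq:exp}. For $\xi>0$, Lemma~\ref{lem:par} gives $|\hat t|\le(cL)^{-\gamma}$ whp, which is smaller than any power of $n$. If \eqref{eq:an2} held, we would also have $n\tilde t/\gamma=\op(1)$, whereas $n(\hat a-1)\tilde b\dto A_1A_2$. This contradicts \eqref{eq:lin}.
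\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wilks}]
If $\xi\le1/2$, Lemmas~\ref{lem:gauss} and~\ref{lem:sep} give
\[
 \LR=S_n^TJ^{-1}S_n+N_n^2+\op(1)\dto\chi_3^2.
\]

Let $1/2<\xi\le1$, and suppose that $\LR\dto\chi_3^2$. Then $W_n$ is tight, as $0\le W_n\le\LR/2$. By Lemma~\ref{lem:par}, $W_n=\sup_{|t|\le\tau}\Lambda_0(t)$ whp. So Lemma~\ref{lem:ind} shows that, along a subsequence, $(S_n,W_n)\dto(S,W)$ with $S$ and $W$ independent. By Lemma~\ref{lem:sep}, $2(Q+W)$ has the $\chi_3^2$ law, where
\[
 Q=\sup\{h^TS-h^TJh/2:h_1\ge-\lim c_n\}.
\]
The variable $S^TJ^{-1}S/2$ is unit exponential. It equals $Q$ on the event $\{(J^{-1}S)_1\ge0\}$, which is independent of it and has probability $1/2$. Hence $\E[e^Q;Q\le x]\ge x/2$. By Lemma~\ref{lem:kl} and Proposition~\ref{prop:loc}, for large $x$,
\[
 Cx^{3/2}=\E[e^{Q+W};Q+W\le2x]\ge\E[e^Q;Q\le x]\,\E[e^W;W\le x]\ge cx^{1+\xi}.
\]
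This is impossible, since $\xi>1/2$.

Let $\xi>1$. Then $r=\max_iU_i/(1+\gamma)\to1/\xi<1$ in probability. The density of $Z$ at $z$ is proportional to $u^{1+\gamma}e^{-u}$ with $u=z^{-1/\gamma}$, which is increasing in $u\le1+\gamma$. Choose $t<0$ such that $(\min_iZ_i+t)^{-1/\gamma}=1+\gamma$. All terms of $\Lambda_0(t)$ are then nonnegative, and the one of the sample minimum equals $(1+\gamma)(r-1-\log r)$. So $\LR\to\infty$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shape}]
In Case~IV, condition (c) is equivalent to $k=0$ in Lemma~\ref{lem:IV}. That lemma and \eqref{eq:orth} give the result.

In Cases II and III, condition (c) is equivalent to $c_n\to\infty$. If it holds, (a) and (b) follow from Lemma~\ref{lem:sep}, from \eqref{eq:orth} and from $\hat\gamma_n=\gamma/\hat a$. If $c_n\to c_\infty<\infty$, then $\sqrt n(\hat\gamma_n-\gamma)\ge-c_n$, so (a) fails. Lemma~\ref{lem:sep} then gives
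\[
 \PLR\dto\sup\{2sN-s^2:s\ge-\pi c_\infty/\sqrt6\},
\]
with $N$ standard normal. This limit is at most $N^2$ and is strictly smaller with positive probability, so (b) fails as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ng}]
The limit defining $\Lc$ exists because $\sum_jE_j^{-2\xi}<\infty$ and because the compensated sums of $E_j^{-\xi}$ over $1<E_j\le r$ form an $L_2$-bounded martingale. The process is strictly concave and tends to $-\infty$ as $h\downarrow-E_1^\xi$. Its derivative tends to $-\infty$ as $h\to\infty$, since $\sum_jE_j^{-\xi}=\infty$. So it has a unique maximizer.

We are in Case II or III. Fix $M$, let $|h|\le M$, and let $r$ be large. The points $\zeta_i$ in $(0,r]$ converge in distribution to the points $E_j$ in $(0,r]$. For these points, the term $U\phi(w/\gamma)$ in \eqref{eq:lam} vanishes in the limit, because $U\to0$ in Case~II and $U/\gamma^2\to0$ in Case~III. By \eqref{eq:z2}, their contribution to $\Lambda_0(hd_n)$ converges to
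\[
 (1/\xi-1)\sum_{E_j\le r}\log(1+hE_j^{-\xi}).
\]
By \eqref{eq:derb}--\eqref{eq:z2}, the other points contribute $hd_n\sum_i\psi_i\ind(\zeta_i>r)$, up to an error whose mean absolute value is at most $CM^2r^{1-2\xi_n}$. The coefficient of $h$ has variance at most $Cr^{1-2\xi_n}$ and mean
\[
 -nd_n\E[\psi;\zeta\le r]\to-(1/\xi-1)\,r^{1-\xi}/(1-\xi).
\]
Letting $r\to\infty$, we find that the finite-dimensional distributions of $\Lambda_0(d_n\,\cdot)$ converge to those of $\Lc$, jointly with $\min_iZ_i/d_n\dto E_1^\xi$. By Lemma~\ref{lem:ind}, this also holds jointly with $S_n\dto S$, where $S\sim N_2(0,J)$ is independent of $\Lc$.

We have $\tau/d_n\to\infty$ and $\underline z/d_n\to0$, so the intervals $T_n/d_n$ converge to $(-E_1^\xi,\infty)$. The processes are concave on these intervals whp, by Lemma~\ref{lem:conc}. Pass to an almost sure representation, with convergence at all rational $h$. Concavity makes the convergence locally uniform on $(-E_1^\xi,\infty)$ and forces maxima and near-maximizers over $T_n/d_n$ to converge. By Lemma~\ref{lem:sep}, and since $\hat t^+-\hat t=o(d_n)$,
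\[
 (\sqrt n\,\hat\eta,\ \hat t/d_n,\ \LR)\dto(J^{-1}S,\ \arg\max\Lc,\ S^TJ^{-1}S+2\max\Lc).
\]
This gives the claim, with $N'=-\pi(J^{-1}S)_1/\sqrt6$.
\end{proof}

\end{document}
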